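# Null Contrasts: Class Prototypes Identify Spurious Features under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models often fail in new domains because they use features that are effects of the label. The iDAG method looks for such features using only class-conditional prototypes, but whether prototypes contain enough causal information has remained open. We show that they do when the label has additive, light-tailed, non-Gaussian noise. The label distributions of two domains then reveal class reweightings that are exact interventions on the label. For any fixed bounded encoder and almost all spurious mechanisms, these reweightings identify exactly the feature directions whose prototypes survive every change of those mechanisms. Hidden confounding, nonlinear mixing and feature noise are arbitrary, and the spurious mechanisms need not vary during training. When the label acts linearly, no genericity is needed. Its total effects have a closed form, and one Lasso regression recovers an $s$-sparse causal predictor with squared error $O(s\log d/n)$. We also prove that identification can fail for every method if the noise is Gaussian or the domains share a component of the causal signal.

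## 1. Introduction

Domain generalization (DG) asks for predictors that remain accurate outside the training distribution. A central obstacle is correlation shift. A feature caused by the label can be very predictive in training and misleading afterwards.

Huang et al. [1] address this by learning a directed acyclic graph (DAG) over features and label, and keeping only the label's ancestors. Their recovery theorem concerns the loss on the full sample. Their algorithm, iDAG, instead fits the graph to one prototype per class and domain. This raises a basic question: *can class means tell a cause from an effect?*

There are reasons for doubt. Averaging discards the residuals on which additive-noise methods rely. Learned features are noisy mixtures, and many causes of the label are never observed. Comparing class means across domains detects only the spurious directions that happen to move, and needs more domains than there are such directions [6].

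A small example suggests another route. Suppose an integer label is $y=u+\epsilon$, where $u$ is determined by its causes and $\epsilon$ is a fair coin. The parity of $y$ is independent of every cause, observed or hidden. So the frequency-weighted alternating sum of a cause's prototypes is zero, while that of an effect need not be. We call $(-1)^y$ a *null contrast*.

Every non-Gaussian noise with sub-Gaussian tails has null contrasts, and they can be found without knowing the noise or observing any cause. We use them to identify the invariant subspace of an arbitrary encoder (Theorem 1), the label's total effects (Theorem 2) and, in linear models, the weighted DAG of its ancestors (Theorem 3). Theorem 4 gives finite-sample bounds that need no minimum edge strength. Section 5 shows where identification becomes impossible.

## 2. Related Works

**Domain Generalization.** Invariance methods [2, 3] remove features whose relation to the label changes across domains. In linear Gaussian models, invariant risk minimization needs a number of domains linear in the spurious dimension [4], as does subspace recovery from class means [6]. Covariance information reduces this to a logarithmic [5] or constant [6] number, provided the spurious covariances change. The causal Dantzig [7] tolerates confounding but requires additive shifts. In general, deciding whether a nontrivial invariant set exists is NP-hard [8]. Yang et al. [9] create synthetic environments by reweighting along the prediction. Their identification result assumes that the causal function depends on observed covariates and that every invariant predictor is orthogonal to the label noise. We reweight along the label, prove the orthogonality we need, and allow hidden causes.

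**Causality.** Recent results identify nonlinear graphs from few environments when there are no hidden confounders [10], or latent graphs from sufficiently varied environments [11]. Non-Gaussianity identifies linear DAGs [12] and some effects under *linear* confounding [13, 14]. Ancestor regression [15] regresses a nonlinear function of the target on all variables of a linear model. Theorem 2(b) gives a choice of that function for which the coefficients are the structural equation itself.

**Zeros of transforms.** Several ingredients are classical. Zeros of a noise transform give unbiased estimators of zero in location families [16]. Functional differencing uses such functions to eliminate unobserved heterogeneity [17]. Channels without common zeros underlie blind deconvolution [18], and non-Gaussian treatment noise supplies extra moment conditions in partially linear models [19]. Class means also drive sliced inverse regression [20]. We claim none of these devices. Our contribution is the identification and estimation theory built from them.

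## 3. Notation and Preliminary

There are $E$ training domains, and $\mathbb E_e$ denotes expectation in domain $e$. We omit $e$ when the domain is fixed. We observe a real label $y$ and square-integrable features $\boldsymbol z\in\mathbb R^d$. The *prototypes* are $\boldsymbol\nu^e(y)=\mathbb E_e[\boldsymbol z\mid y]$, without normalization. They form a table for a label with finitely many values and a curve for a continuous one. The label distributions are also observed.

### 3.1. Causes and Effects of the Label

**Data-generating process.** Each domain is an acyclic structural causal model with finitely many variables, any of which except $y$ may be hidden. As in [1], the label is

$$y=u+\epsilon,\qquad u=g_y(\mathbf{Pa}_y). \tag{1}$$

The noise $\epsilon$ is independent of the vector $\boldsymbol\xi$ of all other exogenous noises. The features are measurable functions of the variables other than $y$. This covers an image generator followed by an encoder, with measurement errors counted as further variables. All mechanisms may differ between domains.

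For complex $t$, define

$$M_\epsilon(t)=\mathbb E\,e^{t\epsilon},\quad U_e(t)=\mathbb E_e\,e^{tu},\quad M_e(t)=\mathbb E_e\,e^{ty},\quad \boldsymbol N_e(t)=\mathbb E_e[\boldsymbol\nu^e(y)e^{ty}].$$

Then $M_e=U_eM_\epsilon$. Only $M_e$ and $\boldsymbol N_e$ are observable.

**Assumption 1.** *(a) The variables $u$ and $\epsilon$ are sub-Gaussian. The law of $\epsilon$ is shared by all domains, is centered with variance $\sigma^2>0$, and is not Gaussian. (b) The functions $U_1,\dots,U_E$ have no common complex zero.*

Two domains typically satisfy (b). Given any two laws for $u$, it holds after rescaling one of them by any factor outside a countable set, because each $U_e$ has countably many zeros. If $u$ is Gaussian, one domain suffices.

**Definition 1.** *A square-integrable variable $w$ is* unaffected *if $\mathbb E[w\mid u,\epsilon]=\mathbb E[w\mid u]$. The label has* linear effect $\tau_i$ *on $z_i$ if $z_i-\tau_iy$ is unaffected.*

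Every square-integrable function of the label's non-descendants is unaffected, and remains so after adding conditionally centered noise. The number $\tau_i$ is unique, since $y$ is not unaffected.

Suppose the descendants are linear in $y$ and in one another, plus arbitrary functions of non-descendants and noise. Then every linear mixture of the variables has a linear effect, equal to the usual total causal effect.

## 4. Method

We first construct the contrasts, then show what they identify, and finally estimate them. All proofs are in Appendix A.

### 4.1. Reweighting as Intervention

**Definition 2 (Null contrasts).** *Let $k(\zeta)$ be the smallest order to which any of $M_1,\dots,M_E$ vanishes at $\zeta\in\mathbb C$. The space $\mathcal A$ of null contrasts is the real span of the real and imaginary parts of the functions*

$$y\mapsto y^je^{\zeta y},\qquad \zeta\in\mathbb C,\quad 0\le j<k(\zeta).$$

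**Lemma 1.** *Under Assumption 1, $k(\zeta)$ is the order of $M_\epsilon$ at $\zeta$, and $\mathcal A\ne\{0\}$. For every $a\in\mathcal A$ and every unaffected $w$,*

$$\mathbb E[a(y)\mid\boldsymbol\xi]=0,\qquad \mathbb E[w\,a(y)]=0. \tag{2}$$

*If $\epsilon$ is bounded and has a density, then $\mathcal A$ is infinite-dimensional.*

Suppose $|a(y)|\le1$. By (2), $(1+a(y))\,p(dy\mid\mathbf{Pa}_y)$ is again a conditional distribution. Reweighting the data by $1+a(y)$ therefore replaces the label's mechanism and leaves every other mechanism intact. It simulates an intervention without access to the parents. The resulting change in the feature mean is $\mathbb E[a(y)\boldsymbol\nu(y)]$, which depends only on the prototypes.

### 4.2. Searching the Invariant Subspace

Fix one training domain and define

$$\mathcal K=\{\boldsymbol b\in\mathbb R^d:\ \mathbb E[a(y)\,\boldsymbol b^\top\boldsymbol\nu(y)]=0\ \text{ for all }a\in\mathcal A\}. \tag{3}$$

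We compare $\mathcal K$ with what unlimited domains would reveal. Let the children of the label be

$$s_i=f_i(\mathbf{Pa}_i)+\xi_i,$$

where the $\xi_i$ are nondegenerate centered Gaussians, independent of each other and of all other noises. Non-Gaussian or dependent noise may enter in addition, through hidden parents.

Let $\mathbb F$ be the set of all tuples $f=(f_i)$ of measurable mechanisms. Each $f$ describes a correlation shift, with the rest of the model held fixed, and has prototypes $\boldsymbol\nu_f$. The *invariant subspace* is

$$\mathcal I=\{\boldsymbol b:\ \boldsymbol b^\top\boldsymbol\nu_f(y)=\boldsymbol b^\top\boldsymbol\nu_{f'}(y)\text{ a.s., for all }f,f'\in\mathbb F\}.$$

Some genericity is unavoidable, because the effect $\mathbb E[u\mid y]+\text{noise}$ has the same prototypes as the cause $u$. We use an arbitrarily small perturbation that preserves the graph. Fix any $f^0\in\mathbb F$ and $\gamma>0$, and let the training mechanisms be

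$$f_i=f_i^0+\gamma\sum_{k\ge1}2^{-k}\theta_{ik}\psi_{ik},\qquad \theta_{ik}\overset{\text{iid}}{\sim}\mathrm{Unif}[-1,1]. \tag{4}$$

Here $|\psi_{ik}|\le1$, and $(\psi_{ik})_k$ spans a dense subspace of the continuous functions of $\mathbf{Pa}_i$ vanishing at infinity. Gaussian bumps with rational centers and widths are an example.

**Theorem 1.** *Suppose Assumption 1 holds and $\epsilon$ is bounded with a density. Let $\boldsymbol z$ be any fixed bounded measurable function of the non-label variables. With probability one over (4):*

*(a) $\mathcal K=\mathcal I=\{\boldsymbol b:\boldsymbol b^\top\boldsymbol z\text{ is unaffected}\}$.*

*(b) Least squares over $\boldsymbol b\in\mathcal K$ returns the best approximation of $u$ by invariant directions. If $u$ is a linear function of $\boldsymbol z$, the fitted predictor equals $u$ almost surely under every $f'\in\mathbb F$.*

Thus (3) gives the same subspace as aligning prototypes across *all possible* correlation shifts. It uses one domain's prototypes and two label distributions, whatever the number of spurious factors. The encoder need not be smooth, injective or disentangled.

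### 4.3. Total Effects and Stable Prediction

For linear effects, neither the perturbation nor a density is needed.

**Theorem 2.** *Suppose Assumption 1 holds. Take any $\zeta$ with $k=k(\zeta)\ge1$, and a domain $e$ in which $M_e$ has order exactly $k$ at $\zeta$. Suppose the label has linear effects $\boldsymbol\tau=(\tau_i)$ in that domain.*

*(a) The effects are*

$$\boldsymbol\tau=\boldsymbol N_e^{(k-1)}(\zeta)\big/M_e^{(k)}(\zeta). \tag{5}$$

*(b) Suppose also that $u=\boldsymbol\beta^\top\boldsymbol z$ and that $(\boldsymbol z,y)$ has an invertible second-moment matrix. There is $a\in\mathcal A$ with $\mathbb E_e[y\,a(y)]=1$. For any such $a$, the least-squares regression of $a(y)$ on $(\boldsymbol z,y)$ has coefficient vector $(-\boldsymbol\beta,1)/\sigma^2$.*

Part (a) allows arbitrary nonlinear hidden confounding. The domain index need not be a valid instrument, since it may act directly on every feature. Part (b) replaces the search over graphs by one regression.

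In the linear version of the model of [1], prototypes also determine the graph above the label. Call a factor *private* if it shares no ancestor with $y$, counting each node as its own ancestor.

**Theorem 3.** *Let $d$ factors and the label follow a linear DAG with independent centered sub-Gaussian noises. Suppose every factor is an ancestor of $y$, a descendant of $y$, or private. Suppose the noises of $y$ and its ancestors are nondegenerate and non-Gaussian. Let $\boldsymbol z$ equal the factors plus any error with mean zero given $y$.*

*For Lebesgue-almost all edge weights, the prototypes and label distribution of one domain determine the three groups of factors and the weighted DAG on $y$ and its ancestors.*

One domain suffices here because the features are aligned with the nodes and the weights are generic.

### 4.4. Estimation from Finitely Many Prototypes

We now assume bounded labels, scaled so that $|u|,|\epsilon|,|y|\le1$, with $\sigma\ge\sigma_0$. Put $\rho=4/\sigma_0^2$ and $R=\rho+1$. We quantify Assumption 1(b) by

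$$\max_e|U_e(t)|\ge c_0\quad\text{for }|t|\le\rho. \tag{6}$$

By compactness, Assumption 1(b) implies this for some $c_0\in(0,1]$. Each $z_i$ has sub-Gaussian norm at most $\kappa$.

We have $n$ independent samples per domain. Each label is recorded as a class value $\bar y\in[-1,1]$ with $|\bar y-y|\le h$, and $h=0$ is allowed. Class $c$ has value $y_c$, empirical frequency $\hat p_c^e$ and empirical prototype $\hat{\boldsymbol\nu}_c^e$. Let $\hat M_e(t)=\sum_c\hat p^e_ce^{ty_c}$ and $r_0=c_0e^{-R}/8$. The estimator has four steps.

1. Choose $\hat\zeta$ to minimize $\max_e|\hat M_e(t)|$ over $|t|\le\rho$.
2. Choose a domain $e$ and a circle $\Gamma$ centered at $\hat\zeta$, with radius in $[r_0/2,r_0]$, to maximize $\min_\Gamma|\hat M_e|$.
3. With $k$ the number of zeros of $\hat M_e$ inside $\Gamma$, counted with multiplicity, set
$$\hat a(y)=\operatorname{Re}\frac1{2\pi\mathrm ik}\oint_\Gamma\frac{e^{ty}}{\hat M_e(t)}\,dt.$$
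4. Output $\hat{\boldsymbol\tau}=\sum_c\hat p^e_c\,\hat a(y_c)\,\hat{\boldsymbol\nu}^e_c$.

Steps 1–3 use only class frequencies, so their cost does not depend on $d$. The contour keeps the estimate stable when zeros collide.

**Theorem 4.** *There are constants $Q_1,Q_2$, depending only on $\sigma_0,c_0,\kappa$, with the following property. Let $\delta\in(0,1)$ and suppose*

$$\eta:=\sqrt{\log(2dE/\delta)/n}+h\le1/Q_2.$$

*With probability at least $1-\delta$, both statements below hold in the selected domain.*

*(a) Every coordinate with a linear effect satisfies $|\hat\tau_i-\tau_i|\le Q_2\eta$. This includes every unaffected coordinate, with $\tau_i=0$.*

*(b) Suppose all effects are linear and $u=\boldsymbol\beta^\top\boldsymbol z$, where $\boldsymbol\beta$ has at most $s\ge1$ nonzero entries and $\sqrt s\,\eta\le1/Q_2$. Let $\bar{\boldsymbol v}=(\boldsymbol z,\bar y)$, and let $S$ be the support of $(-\boldsymbol\beta,1)$. Suppose the sample satisfies the restricted eigenvalue condition*

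$$\hat{\mathbb E}_e(\boldsymbol x^\top\bar{\boldsymbol v})^2\ge\|\boldsymbol x\|_2^2/\kappa\quad\text{whenever }\|\boldsymbol x_{S^c}\|_1\le3\|\boldsymbol x_S\|_1.$$

*Let $\hat{\boldsymbol\theta}=(\hat{\boldsymbol\theta}_z,\hat\theta_y)$ minimize $\frac12\hat{\mathbb E}_e(\hat a(\bar y)-\boldsymbol\theta^\top\bar{\boldsymbol v})^2+Q_1\eta\|\boldsymbol\theta\|_1$. Then $\hat{\boldsymbol\beta}=-\hat{\boldsymbol\theta}_z/\hat\theta_y$ satisfies*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2^2\le Q_2\,s\,\eta^2.$$

For fine classes, this is the usual rate of sparse regression without spurious features. It is uniform over the shape of the noise, and the spurious effects may be dense or arbitrarily weak. The constants can be very large, particularly when $u$ is smooth on the scale of the noise.

## 5. Examples and Ablations

Everything in this section is an exact calculation. We report no experiments.

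### 5.1. Synthetic example

Let $u\sim\mathrm{Bernoulli}(q_e)$ be hidden and let $\epsilon$ be a fair coin, left uncentered for convenience. The label's generating polynomial is $(1+x)(1-q_e+q_ex)/2$. If $q_1\ne q_2$, the only common root is $x=-1$, which gives the contrast $(-1)^y$. For $q_e\ne1/2$, formula (5) reads

$$\tau=\frac{p_0\nu_0-p_1\nu_1+p_2\nu_2}{2p_2-p_1}.$$

For $q_e=3/4$, the class frequencies are $(1/8,1/2,3/8)$.

| Feature | Prototypes | Recovered effect |
|---|---|---|
| $u+\text{noise}$ | $(0,\ 3/4,\ 1)$ | $0$ |
| $y+2u+\text{noise}$ | $(0,\ 5/2,\ 4)$ | $1$ |

Both features increase with the class. The contrast separates them and removes the confounding by $u$.

### 5.2. Ablation study

**Proposition 1.** *In (a) and (b), for any number of domains, there are two models with the same law of $(z,y)$ in every domain. The effect on $z$ is $0$ in one and $1$ in the other.*

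*(a) Gaussian noise: $\epsilon$ is Gaussian, and in each domain $u$ has any positive $C^1$ density with finite Fisher information.*

*(b) Shared signal: $u=v+u'_e$, where $v$ is centered, nondegenerate, independent of $u'_e$, and has the same law in all domains. Both models have non-Gaussian label noise if $v$ and $\epsilon$ are non-Gaussian.*

*(c) For a nominal label with $C$ classes, let $L\subseteq\mathbb R^C$ be the smallest subspace that almost surely contains $p(\cdot\mid\mathbf{Pa}_y)$. The tables $(p_c\nu_c)_c$ of scalar functions of non-descendants are exactly the elements of $L$.*

Part (a) shows that non-Gaussianity cannot be dropped, even with access to the full data. Part (b), with $v=u-\mathbb Eu$, shows that one domain is insufficient in general.

Part (c) gives the exact limit for nominal labels. A prototype table can expose an effect only if $L\neq\mathbb R^C$. For a softmax with distinct weight vectors and parents having a density, $L=\mathbb R^C$, because distinct exponentials are linearly independent. Our positive results therefore concern numerical and ordinal labels. They do not explain iDAG's results on object recognition.

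## 6. Conclusion

Class prototypes can separate the label's effects from everything else, even with hidden causes and entangled features. The label's own noise supplies the interventions, and a second domain shows how to extract them. Two questions remain open: uniform finite-sample rates for Theorem 1, and guarantees when the encoder is trained together with the constraint (3).

## References

[1] Z. Huang, H. Wang, J. Zhao, N. Zheng. iDAG: Invariant DAG searching for domain generalization. *ICCV*, 2023.

[2] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction. *JRSS B*, 2016.

[3] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.

[4] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

[5] Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching. arXiv:2106.09913.

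[6] H. Wang, H. Si, B. Li, H. Zhao. Provable domain generalization via invariant-feature subspace recovery. *ICML*, 2022.

[7] D. Rothenhäusler, P. Bühlmann, N. Meinshausen. Causal Dantzig. *Annals of Statistics*, 2019.

[8] Y. Gu, C. Fang, Y. Xu, Z. Guo, J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. Preprint, 2025.

[9] L. Yang, C. Scheidegger, X. Shen, P. Bühlmann. Causal robustness from synthetic environments. arXiv:2610.26250.

[10] F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589.

[11] I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.

[12] S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.

[13] P. Hoyer, S. Shimizu, A. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *IJAR*, 2008.

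[14] A. Lewbel, S. Schennach, L. Zhang. Identification of a triangular two equation system without instruments. *JBES*, 2024.

[15] C. Schultheiss, P. Bühlmann. Ancestor regression in linear structural equation models. *Biometrika*, 2023.

[16] L. Mattner. Some incomplete but boundedly complete location families. *Annals of Statistics*, 1993.

[17] S. Bonhomme. Functional differencing. *Econometrica*, 2012.

[18] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Processing*, 1995.

[19] L. Mackey, V. Syrgkanis, I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

[20] K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.

[21] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

All the transforms are entire, by sub-Gaussianity and Cauchy–Schwarz. Orders of vanishing add in $M_e=U_eM_\epsilon$. At each point some $U_e$ is nonzero, so $k(\zeta)$ is the order of $M_\epsilon$.

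The function $M_\epsilon$ has growth order at most two. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, and $\epsilon$ would be Gaussian. Hence $\mathcal A\ne\{0\}$.

For $j<k(\zeta)$,

$$\mathbb E[y^je^{\zeta y}\mid\boldsymbol\xi]=\partial_t^j\big(e^{tu}M_\epsilon(t)\big)\big|_{t=\zeta}=0.$$

For unaffected $w$, it follows that $\mathbb E[w\,a(y)]=\mathbb E\big[\mathbb E[w\mid u]\,a(y)\big]=0$.

If $\epsilon$ is bounded and $M_\epsilon$ has finitely many zeros, Hadamard's theorem gives $M_\epsilon(t)=P(t)e^{bt}$ for a nonzero polynomial $P$. Such a function cannot tend to zero at both ends of the imaginary axis. When $\epsilon$ has a density, this contradicts the Riemann–Lebesgue lemma. So there are infinitely many zeros, and their exponentials are linearly independent. ∎

### A.2. Proof of Theorem 1

The law of $(u,\epsilon)$ does not depend on $f$, and $y$ has a density. Write $\mathcal K_f$ for (3) under $f$.

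**Step 1: invariant directions are unaffected.** Fix $f\in\mathbb F$ and $\boldsymbol b\in\mathcal I$. Solving the structural equations with the label as an input gives $\boldsymbol z=\Phi(\boldsymbol\xi,y)$. Let $H(u,x)=\mathbb E[\boldsymbol b^\top\Phi(\boldsymbol\xi,x)\mid u]$, in a jointly measurable version. Then $\mathbb E_f[\boldsymbol b^\top\boldsymbol z\mid u,\epsilon]=H(u,y)$.

Freezing the label argument of every $f_i$ at $x$ gives a member of $\mathbb F$. Its prototype in direction $\boldsymbol b$ is $\mathbb E[H(u,x)\mid y]$. Since $\boldsymbol b\in\mathcal I$, we have $\mathbb E[H(u,x)-H(u,0)\mid y]=0$. Multiplying by $e^{ty}$ and taking expectations gives

$$\mathbb E\big[(H(u,x)-H(u,0))e^{tu}\big]\,M_\epsilon(t)=0\quad\text{for all }t.$$

The first factor is entire, so it vanishes identically. By Fourier uniqueness, $H(u,x)=H(u,0)$ almost surely, for each $x$. Because $\epsilon$ has a density, Fubini's theorem gives $H(u,y)=H(u,0)$ almost surely. Together with Lemma 1,

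$$\mathcal I\subseteq\{\boldsymbol b:\boldsymbol b^\top\boldsymbol z\text{ is unaffected under }f\}\subseteq\mathcal K_f.$$

**Step 2: equality holds at maximal rank.** Let $r(f)$ be the rank of the linear map $a\mapsto\mathbb E_f[\boldsymbol z\,a(y)]$ from $\mathcal A$ to $\mathbb R^d$. Let $r=\max_{f\in\mathbb F}r(f)$. Suppose $r(f)=r$, and take $\boldsymbol b_0\in\mathcal K_f$.

Choose $a_1,\dots,a_r$ and $\boldsymbol b_1,\dots,\boldsymbol b_r$ so that $X=(\mathbb E_f[\boldsymbol b_l^\top\boldsymbol z\,a_j(y)])_{j,l=1}^r$ is invertible. If $r=0$, take $\det X=1$. Since $\mathcal A$ is infinite-dimensional, some nonzero $a_0\in\mathcal A$ has $\mathbb E_f[\boldsymbol z\,a_0(y)]=0$. Being real analytic, $a_0(y)$ is almost surely nonzero.

Take any $f'\in\mathbb F$ and any Borel set $B$. Use $f'$ when $y\in B$ and $f$ otherwise. This defines a member of $\mathbb F$, because $y$ is a parent of every child. Its matrix of pairings, indexed by $0\le j,l\le r$, is

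$$\begin{pmatrix}0&0\\0&X\end{pmatrix}+\Delta(B),\qquad \Delta_{jl}(B)=\mathbb E\big[\mathbf 1_B(y)\,a_j(y)\,\boldsymbol b_l^\top(\boldsymbol\nu_{f'}-\boldsymbol\nu_f)(y)\big].$$

The finite vector measure $\Delta$ is atomless, so its range is convex by Lyapunov's theorem. Thus $\lambda\Delta(B)$ is attained by some Borel set for every $\lambda\in[0,1]$. Maximality of $r$ gives

$$0=\det\left[\begin{pmatrix}0&0\\0&X\end{pmatrix}+\lambda\Delta(B)\right]=\lambda\,\Delta_{00}(B)\det X+O(\lambda^2).$$

Hence $\Delta_{00}(B)=0$ for all $B$. Since $a_0(y)\ne0$, we obtain $\boldsymbol b_0^\top\boldsymbol\nu_{f'}=\boldsymbol b_0^\top\boldsymbol\nu_f$ almost surely. So $\boldsymbol b_0\in\mathcal I$.

**Step 3: the perturbed mechanisms have maximal rank.** We may assume $r\ge1$. Choose $f^*$ of rank $r$, and an $r\times r$ determinant of pairings $D(f)$ with $D(f^*)\ne0$. Put

$$\operatorname{dist}(f)=\sum_i\mathbb E_{f^*}\min\{1,|f_i-f_i^*|(\mathbf{Pa}_i)\}.$$

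Couple the two models in causal order, using maximal couplings at the children and identical noises elsewhere. The labels agree. Since the children's noises are Gaussian, the probability that any variable differs is $O(\operatorname{dist}(f))$. As $\boldsymbol z$ is bounded, Cauchy–Schwarz shows that each pairing changes by $O(\operatorname{dist}(f)^{1/2})$. So there is $\alpha>0$ such that $D(f)\ne0$ whenever $\operatorname{dist}(f)<\alpha$.

The span of the $\psi_{ik}$ is dense among measurable functions for convergence in probability. Choose finite combinations $g_i$ with $\operatorname{dist}(f^0+g)<\alpha/2$. Take $K$ larger than all indices used, and large enough that the terms $k>K$ in (4) always contribute less than $\alpha/2$.

Condition on these tail terms. Then $D$, as a function of the finitely many remaining coefficients ranging over all real values, is not identically zero.

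It is also entire in those coefficients. To see this, let $\delta_i$ be the part of the perturbation with $k\le K$, evaluated at $\mathbf{Pa}_i$. Relative to the model with all $\delta_i=0$, the variables have likelihood ratio

$$\exp\sum_i\frac{\delta_i\xi_i-\delta_i^2/2}{\operatorname{Var}\xi_i}.$$

For complex coefficients in a compact set, its modulus is at most $Q\exp(Q\sum_i|\xi_i|)$ for a constant $Q$. This bound is square integrable, so each pairing is entire.

The real zero set of a nonzero entire function is Lebesgue-null. Hence $D\ne0$ almost surely, which proves (a).

**Step 4: prediction.** For $\boldsymbol b\in\mathcal K$, part (a) gives $\mathbb E[\epsilon\,\boldsymbol b^\top\boldsymbol z]=0$. Therefore

$$\mathbb E(y-\boldsymbol b^\top\boldsymbol z)^2=\sigma^2+\mathbb E(u-\boldsymbol b^\top\boldsymbol z)^2.$$

If $u=\boldsymbol\beta^\top\boldsymbol z$, then $\boldsymbol\beta\in\mathcal K$, so the fitted predictor equals $u$. Gaussian densities are positive, so the laws indexed by $\mathbb F$ are mutually absolutely continuous. The equality therefore holds under all of them. ∎

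### A.3. Proof of Theorem 2

Apply (2) to the coordinates of $\boldsymbol z-\boldsymbol\tau y$, using the real and imaginary parts of $y^{k-1}e^{\zeta y}$. This gives $\boldsymbol N_e^{(k-1)}(\zeta)=\boldsymbol\tau M_e^{(k)}(\zeta)$. Since $M_e^{(k)}(\zeta)\ne0$, part (a) follows.

The contrast $\operatorname{Re}[y^{k-1}e^{\zeta y}/M_e^{(k)}(\zeta)]$ has the normalization required in (b). For any such contrast $a$, and $\boldsymbol v=(\boldsymbol z,y)$,

$$\mathbb E_e[\boldsymbol v\,a(y)]=(\boldsymbol\tau,1)=\mathbb E_e[\boldsymbol v\,\epsilon]/\sigma^2. \tag{7}$$

The second equality holds because unaffected variables are uncorrelated with $\epsilon$. So $a(y)$ and $\epsilon/\sigma^2$ have the same projection onto the span of $\boldsymbol v$. Finally, $\epsilon=y-\boldsymbol\beta^\top\boldsymbol z$ already lies in that span. ∎

### A.4. Proof of Theorem 3

Let $\boldsymbol A$ be the weight matrix and $\boldsymbol T=(\boldsymbol I-\boldsymbol A)^{-1}$. Let $S$ consist of $y$ and its ancestors. Write $m_j=T_{yj}$, and let $F_j$ be the moment generating function of noise $j$.

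For almost all weights, the support $D_j$ of column $\boldsymbol T_j$ consists exactly of $j$ and its descendants. For distinct $j,l\in S$, the ratio $m_j/m_l$ is a nonconstant rational function of the weights. For almost all weights it avoids the countably many ratios of zeros of $F_j$ and $F_l$.

The factors of $M(t)=\prod_{j\in S}F_j(m_jt)$ then have disjoint zero sets. Each set is nonempty, as in A.1. Independence gives

$$\frac{(\boldsymbol N(t),M'(t))}{M(t)}=\sum_{j\in S}\boldsymbol T_j\,\frac{F_j'(m_jt)}{F_j(m_jt)}.$$

At a zero of order $k$ of factor $j$, the residue is $k\boldsymbol T_j/m_j$. The residues therefore give the columns $\{\boldsymbol T_j:j\in S\}$ up to scale and labeling.

The smallest support is $D_y$, which identifies the descendants. The private factors lie outside all supports, and the remaining factors are the ancestors. Each ancestor $j$ is the unique element of $D_j$ that belongs to no $D_l\subsetneq D_j$ with $l\in S$. This labels the columns, and $T_{jj}=1$ fixes their scales. Since $S$ contains all its parents, $\boldsymbol A_{SS}=\boldsymbol I-(\boldsymbol T_{SS})^{-1}$. ∎

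### A.5. Proof of Theorem 4

**Lemma 2.** *The function $M_\epsilon$ has a zero in $|t|\le\rho$ and at most $6R$ zeros in $|t|\le2R$. If $|t|\le R$ and $t$ is at distance at least $\ell\in(0,1]$ from every zero, then*

$$|M_\epsilon(t)|\ge e^{-4R}\big(\ell/(3R)\big)^{6R}.$$

*Proof.* We have $M_\epsilon(0)=1$ and $|M_\epsilon(t)|\le e^{|t|}$. If there is no zero in $|t|<r$, then $\log M_\epsilon=\sigma^2t^2/2+\cdots$ has real part at most $r$ there. Carathéodory's coefficient inequality gives $\sigma^2/2\le2r/r^2$, so $r\le\rho$. Jensen's formula on radius $2eR$ bounds the number of zeros by $2eR\le6R$.

Divide $M_\epsilon$ by the Blaschke product of its zeros in the disc $|t|<2R$. The quotient $G$ has no zeros there, and satisfies $|G|\le e^{2R}$ and $|G(0)|\ge1$. Harnack's inequality for $2R-\log|G|$ gives $|G(t)|\ge e^{-4R}$ on $|t|\le R$. Each Blaschke factor has modulus $2R|t-\zeta|/|4R^2-\bar\zeta t|\ge\ell/(3R)$. ∎

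Below, $Q$ denotes constants depending only on $\sigma_0,c_0,\kappa$. We take $Q_2$ large enough that $\eta$ is as small as each step requires.

**Step 1: concentration.** Apply the sub-Gaussian Hoeffding inequality with a union bound that gives weight proportional to $2^{-j}$ to the power $j$. With probability at least $1-\delta$, for all domains, all $j\ge0$ and all $w\in\{1,z_1,\dots,z_d\}$,

$$|(\hat{\mathbb E}_e-\mathbb E_e)[wy^j]|\le Q\sqrt{(j+\log(2dE/\delta))/n}.$$

We include in this event that the empirical means of $|z_i|$, $z_i\epsilon$ and $y\epsilon$ are within $Q\eta$ of their expectations. Sum the exponential series and use $|e^{t\bar y}-e^{ty}|\le Re^Rh$. This gives

$$\sup_{|t|\le R}\big|\hat{\mathbb E}_e[we^{t\bar y}]-\mathbb E_e[we^{ty}]\big|\le\eta':=Q\eta. \tag{8}$$

**Step 2: the circle encloses a noise zero.** Let $\ell=r_0/(28R)$, and let $\mu$ be the corresponding lower bound in Lemma 2. Comparing $\hat\zeta$ with a noise zero in $|t|\le\rho$ gives $\max_e|M_e(\hat\zeta)|\le2\eta'$. By (6), $|M_\epsilon(\hat\zeta)|\le2\eta'/c_0<\mu$. So a noise zero lies within $\ell<r_0/2$ of $\hat\zeta$.

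**Step 3: it encloses no signal zero.** Let $\mathbb D$ be the closed disc of radius $r_0$ around $\hat\zeta$. Since $|U_e'|\le e^R$ there, each $U_e$ stays within $c_0/8$ of its value at the center. By (6), some domain $e^*$ has $|U_{e^*}|\ge7c_0/8$ throughout $\mathbb D$.

The distances from $\hat\zeta$ to the noise zeros cut $[r_0/2,r_0]$ into at most $7R$ intervals. The midpoint of the longest gives a circle at distance at least $\ell$ from all zeros, on which $|M_\epsilon|\ge\mu$. The selected pair $(e,\Gamma)$ therefore satisfies

$$\min_\Gamma|M_e|\ge\tfrac78c_0\mu-2\eta'\ge c_0\mu/2. \tag{9}$$

Let $t_0$ minimize $|M_\epsilon|$ on $\Gamma$. By (9), $|M_\epsilon(t_0)|\ge c_0\mu e^{-R}/2$. Comparing $(e,\Gamma)$ with $(e^*,\Gamma)$ gives

$$|U_e(t_0)|\,|M_\epsilon(t_0)|\ge\tfrac78c_0|M_\epsilon(t_0)|-2\eta'.$$

Thus $|U_e(t_0)|\ge c_0/2$, and $|U_e|\ge c_0/4$ on $\mathbb D$. By (8), (9) and Rouché's theorem, $k$ equals the number of noise zeros inside $\Gamma$. In particular, $k\ge1$.

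**Step 4: effects.** Define $a$ as $\hat a$, with $M_e$ in place of $\hat M_e$. The residue theorem and Step 3 give $a\in\mathcal A$. By the argument principle,

$$\mathbb E_e[y\,a(y)]=\operatorname{Re}\frac1{2\pi\mathrm ik}\oint_\Gamma\frac{M_e'}{M_e}\,dt=1.$$

So (2) gives $\mathbb E_e[z_i\,a(y)]=\tau_i$ whenever the effect on $z_i$ is linear. The integrands defining $\hat\tau_i$ and $\mathbb E_e[z_i\,a(y)]$ differ by at most $Q\eta$, by (8) and (9). These bounds are uniform in $t$, so they apply to the data-dependent circle. This proves (a).

**Step 5: prediction.** Let $\boldsymbol\theta^*=(-\boldsymbol\beta,1)/\sigma^2$, so that $\bar{\boldsymbol v}^\top\boldsymbol\theta^*=(\epsilon+\bar y-y)/\sigma^2$. The argument principle gives $\hat{\mathbb E}_e[\bar{\boldsymbol v}\,\hat a(\bar y)]=(\hat{\boldsymbol\tau},1)$. Combining (7) with Steps 1 and 4,

$$\big\|\hat{\mathbb E}_e[\bar{\boldsymbol v}(\hat a(\bar y)-\bar{\boldsymbol v}^\top\boldsymbol\theta^*)]\big\|_\infty\le Q\eta.$$

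We use the deterministic Lasso bound [21, Theorem 7.13(a)]. Under our restricted eigenvalue condition, any penalty $\lambda$ at least twice this norm gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2\le3\kappa\lambda\sqrt{|S|}$. Take $Q_1=2Q$. The error is then at most a constant times $\sqrt s\,\eta$.

Since $\theta_y^*\ge1$, we get $\hat\theta_y\ge1/2$. The restricted eigenvalue condition at $(-\boldsymbol\beta,1)$ gives $\|\boldsymbol\beta\|_2^2\le4\kappa$. Therefore

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le2(1+\|\boldsymbol\beta\|_2)\,\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|_2,$$

which proves (b). ∎

### A.6. Proof of Proposition 1

(a) Let $p$ be the density of $u$ in a given domain, and $\varphi$ the Gaussian noise density. Integration by parts, as in Stein's identity, gives

$$\int(y-x)\varphi(y-x)p(x)\,dx=-\sigma^2\int\varphi(y-x)p'(x)\,dx.$$

So the unaffected feature $z=u-\sigma^2p'(u)/p(u)$ satisfies $\mathbb E[z\mid y]=y$. In the second model, draw $z'$ from the conditional law of $z$ given $y$, using fresh noise. Then $(z',y)$ has the same law as $(z,y)$. Since $\mathbb E[z'-y\mid u,\epsilon]=0$, the effect is $1$.

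(b) In the first model, let $v$ be a parent of the label and set $z=v$. In the second, exchange the laws of this parent and the label noise. Write $\tilde u$ for the resulting causal signal, and let the feature be the child $z=y-\tilde u$. Its effect is $1$. In both models, $(z,y)$ has the law of $(v,\ v+u'_e+\epsilon)$.

(c) Write $\boldsymbol\pi=p(\cdot\mid\mathbf{Pa}_y)$. An integrable function $w$ of the non-descendants has table $\mathbb E[w\boldsymbol\pi]\in L$. Taking $w=\boldsymbol b^\top\boldsymbol\pi$ gives the whole range of $\mathbb E[\boldsymbol\pi\boldsymbol\pi^\top]$, which is $L$. ∎
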